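# The Price of Exploring with a Barycentric Spanner

Claude

*Autonomous unpublished manuscript*

## Abstract

The GeometricHedge algorithm of Dani, Hayes and Kakade runs exponential weights on least-squares loss estimates and explores with a barycentric spanner. On at most $2^n$ decisions in $\mathbb R^n$ its regret is $O(n^{3/2}\sqrt T)$, whereas a richer exploration distribution gives the optimal $O(n\sqrt T)$. We show that the extra power of $n$ belongs to the algorithm and cannot be removed by a better analysis. For large $n$ and $n^{100}\le T\le 2^{n/2}$, we construct a set of at most $2^n$ decisions on which an oblivious adversary forces expected regret $\Omega(n^{3/2}\sqrt{T/\ln T})$. This holds for every barycentric spanner and all time-independent learning and exploration rates. Retuning gives $O(n^{3/2}\sqrt{T/\ln n})$, so the lower bound is tight up to a constant when $T$ is also polynomial in $n$. More generally, consider exploration distributions on $n+r$ points, with $r\le n/100$ and leverage at most $n^3$. Over the same horizons, the $r$ extra points reduce the best worst-case regret by a factor of $\sqrt{r+1}$ and no more, up to logarithms.

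## 1 Introduction

In bandit linear optimization, a learner repeatedly picks a point $x_t$ of a set $D\subset\mathbb R^n$ and sees only its loss $L_t\cdot x_t\in[0,1]$. Dani et al. [2007] gave the first algorithm with regret $\mathrm{poly}(n)\sqrt T$ for arbitrary loss sequences. Their algorithm, GeometricHedge, applies **Hedge** to unbiased estimates of the losses. With a small probability it instead plays one of the $n$ points of a barycentric spanner [Awerbuch and Kleinberg, 2004]. For $|D|\le 2^n$ they proved an upper bound of order $n^{3/2}\sqrt T$, along with a lower bound of order $n\sqrt T$ for all learners.

That gap was closed by changing the exploration distribution. Cesa-Bianchi and Lugosi [2012] analyzed general exploration distributions, and Bubeck et al. [2012] obtained $O(\sqrt{nT\ln|D|})$ from John's ellipsoid. Volumetric spanners give the same rate with $O(n)$ points [Hazan and Karnin, 2016], and $3n$ points suffice [Bhaskara et al., 2023].

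These results do not show that the change was needed. The spanner costs a factor of $\sqrt n$ in just one step of the analysis, which bounds the largest possible loss estimate. The average variance of the estimates is $O(n)$ for every exploration distribution. Moreover, a very large estimate requires a rare sample in a particular state of the weights, and an oblivious adversary cannot see the weights. Spanners also do better in other algorithms: Wei [2026] uses one in a perturbed-leader method with regret $n^{5/4}\sqrt T$, up to logarithms.

We prove that for GeometricHedge the exponent $3/2$ is correct. A single decision set defeats all spanners and all parameter values, including those chosen with knowledge of the set. We also determine how the regret falls as exploration points are added. Table 1 summarizes the bounds.

| | Barycentric spanner | Best $n+r$ points | Unrestricted |
|---|---|---|---|
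| Earlier lower bound | $n\sqrt T$ | $n\sqrt T$ | $n\sqrt T$ |
| **Lower bound here** | $n^{3/2}\sqrt{\frac{T}{\ln T}}$ | $n^{3/2}\sqrt{\frac{T}{(r+1)\ln T}}$ | |
| **Upper bound here** | $n^{3/2}\sqrt{\frac{T}{\ln n}}$ | $n^{3/2}\sqrt{\frac{T}{(r+1)\ln(2n/(r+1))}}$ | |
| Earlier upper bound | $n^{3/2}\sqrt T$ | $n^{3/2}\sqrt{\frac{T}{r+1}}$ | $n\sqrt T$ |

Table 1: Worst-case regret of optimally tuned GeometricHedge for $|D|\le2^n$, by type of exploration, up to constants. The new lower bounds assume large $n$, $n^{100}\le T\le2^{n/2}$, $r\le n/100$, and leverage at most $n^3$ (see Section 2). The earlier upper bound for $n+r$ points combines the standard analysis with the known Lemma 3.2.

The construction uses triples of nearly collinear decisions. Any distribution with small support misses one triple and explores its direction poorly. Suppose the middle point of that triple holds nearly all the weight. Then one sample of an endpoint gives the opposite endpoint a large negative estimated loss, and the learner moves there. The adversary does not know when the weights are in this state, so it sweeps them back and forth through it. The effect is large. For $n^{100}\le T\le e^{cn}$, parameters that give $O(n\sqrt T)$ with an optimal design give $\Omega(T^{3/4}/n^{9/2})$ with any barycentric spanner (Corollary 4.10).

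The closest earlier lower bound we know is that of Audibert et al. [2011]. They show that exponential weights is suboptimal at every learning rate when the individual coordinates of the loss are bounded. Their result concerns full information and a different normalization, and exploration plays no part in it. The need for some forced exploration in the linear case is discussed by Lattimore and Szepesvári [2020, Chapter 27], and Lemma 4.5 is a statement of that kind. We use the decomposition of regret into mixability gaps [de Rooij et al., 2014]. Gofer and Mansour [2016] use related second-order terms to prove lower bounds under full information.

Our lower bounds concern GeometricHedge with uniform initial weights and parameters that do not change during the game. They do not apply to all learners. We have not tried to optimize the exponent $100$.

Section 2 describes the game and the algorithm. Section 3 gives the upper bounds, which are small refinements of known arguments. Section 4 contains the main result.

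## 2 Preliminaries

Let $D$ be a finite set spanning $\mathbb R^n$, with $n\ge2$, and write $v^\dagger$ for the transpose of $v$. A vector $L$ is *admissible* if $0\le L\cdot x\le1$ for all $x\in D$. The adversary fixes admissible vectors $L_1,\dots,L_T$ before play begins. With $S_t=\sum_{s\le t}L_s$, the regret is
$$\sum_{t=1}^TL_t\cdot x_t-\min_{x\in D}S_T\cdot x .$$

An *exploration distribution* is a distribution $\mu$ on $D$ for which $C_\mu=\mathbb E_\mu[xx^\dagger]$ is invertible. Its *leverage* is
$$\kappa(\mu)=\max_{x\in D}x^\dagger C_\mu^{-1}x .$$
We always have $\kappa(\mu)\ge n$, and an optimal design attains equality [Kiefer and Wolfowitz, 1960].

A *barycentric spanner* is a basis, chosen from $D$, in which all points of $D$ have coordinates in $[-1,1]$. The uniform distribution on it has leverage at most $n^2$. Allowing coordinates in $[-2,2]$ raises this to at most $4n^2$.

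---

**Algorithm** GEOMETRICHEDGE$(D,\mu,\gamma,\eta)$, where $0<\gamma\le1$ and $\eta>0$

Let $p_1$ be uniform on $D$. In round $t$:

1. Set $\widehat p_t=(1-\gamma)p_t+\gamma\mu$ and $C_t=\mathbb E_{\widehat p_t}[xx^\dagger]$.
2. Play $x_t\sim\widehat p_t$ and observe $\ell_t=L_t\cdot x_t$.
3. Set $\widehat L_t=\ell_tC_t^{-1}x_t$ and $p_{t+1}(x)\propto p_t(x)e^{-\eta\widehat L_t\cdot x}$.

---

When $\mu$ is uniform on a barycentric spanner, this is the algorithm of Dani et al. [2007]. Let $\mathcal R$ be the supremum of its expected regret over admissible sequences. By averaging, we may bound $\mathcal R$ from below using a random sequence drawn independently of the learner.

We use the notation
$$\widehat S_t=\sum_{s\le t}\widehat L_s,\qquad M_t=\widehat S_t-S_t,\qquad \bar x_t=\sum_xp_t(x)x,\qquad \|y\|_t^2=y^\dagger C_t^{-1}y .$$
The *weight* of $x$ after round $t$ is $e^{-\eta\widehat S_t\cdot x}$. Let $\mathbb E_t$ denote expectation over $x_t$ alone. Since $\widehat L_t=C_t^{-1}x_tx_t^\dagger L_t$ and $|\ell_t|\le1$,
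$$\mathbb E_t\widehat L_t=L_t,\qquad \mathbb E_t(\widehat L_t\cdot y)^2\le\|y\|_t^2\quad\text{for all }y\in\mathbb R^n. \tag{1}$$
In particular, $M_t$ is a martingale. The matrix $C_t$ dominates each of $\widehat p_t(x)xx^\dagger$, $\gamma C_\mu$ and $(1-\gamma)\bar x_t\bar x_t^\dagger$. Hence, for $x\in D$,
$$\|x\|_t^2\le\frac1{\widehat p_t(x)},\qquad \|x\|_t^2\le\frac{\kappa(\mu)}\gamma,\qquad \|\bar x_t\|_t^2\le\frac1{1-\gamma}. \tag{2}$$

The *mixability gap* of round $t$ is
$$G_t=\widehat L_t\cdot\bar x_t+\frac1\eta\ln\sum_xp_t(x)e^{-\eta\widehat L_t\cdot x}.$$
It is nonnegative by Jensen's inequality. The logarithms telescope, and the total weight lies between the largest weight and $|D|$ times that weight. So for every $s$,
$$\sum_{t\le s}G_t\;\le\;\sum_{t\le s}\widehat L_t\cdot\bar x_t-\min_{x\in D}\widehat S_s\cdot x\;\le\;\sum_{t\le s}G_t+\frac{\ln|D|}\eta . \tag{3}$$

## 3 Upper Bounds

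### 3.1 With a Given Exploration Distribution

The usual tuning keeps $\eta|\widehat L_t\cdot x|$ below $1$. The argument of Dani et al. [2007] gives slightly more if this quantity is allowed to be logarithmic.

**Theorem 3.1.** *Suppose $|D|\le N$ and $\kappa(\mu)\le\kappa$, and let $J=1+\frac12\ln(\kappa/n)$. For suitable $\gamma$ and $\eta$,*
$$\mathcal R\le4\sqrt{\frac{\kappa T\ln N}{J}}.$$

*Proof.* Take $\eta=\sqrt{J\ln N/(\kappa T)}$ and $\gamma=\eta\kappa/J$. If this gives $\gamma\ge1$, the claimed bound exceeds $T$ and any parameters will do.

Otherwise, (2) gives $\eta|\widehat L_t\cdot x|\le J$. We use $\ln y\le y-1$, and $e^{-z}\le1-z+e^Jz^2/2$ for $|z|\le J$. With (1), these give
$$(1-\gamma)\,\mathbb E_tG_t\le\frac{\eta e^J}2\sum_x\widehat p_t(x)\|x\|_t^2=\frac{\eta e^Jn}2 .$$
Exploration adds at most $\gamma T$ to the regret, so (3) yields
$$\mathcal R\le\frac{\ln N}{\eta}+\frac{\eta e^JnT}{2}+\gamma T.$$
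Since $J\le\sqrt{\kappa/n}$, we have $e^Jn=e\sqrt{\kappa n}\le e\kappa/J$. Thus $\mathcal R\le\ln N/\eta+3\eta\kappa T/J$, as claimed. $\square$

### 3.2 With $n+r$ Points

The next lemma is the standard exchange argument for determinant maximization; see Bhaskara et al. [2023].

**Lemma 3.2.** *For each integer $r\ge0$, some distribution on at most $n+r$ points of $D$ has leverage at most $n(n+r)/(r+1)$.*

*Proof.* Choose $y_1,\dots,y_{n+r}\in D$, with repetitions allowed, to maximize the determinant of $B=\sum_iy_iy_i^\dagger$. Fix $x\in D$ and let $u=x^\dagger B^{-1}x$. Replacing $y_i$ by $x$ multiplies the determinant by
$$(1+u)(1-y_i^\dagger B^{-1}y_i)+(x^\dagger B^{-1}y_i)^2,$$
which must be at most $1$. Summing over $i$ gives $(1+u)r+u\le n+r$, so $u\le n/(r+1)$. Take $\mu$ uniform on the list. $\square$

**Corollary 3.3.** *Let $|D|\le N$ and $0\le r\le n$. For some $\mu$ on at most $n+r$ points, with $\kappa(\mu)\le2n^2$, and suitable $\gamma$ and $\eta$,*
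$$\mathcal R=O\left(n\sqrt{\frac{T\ln N}{(r+1)\ln(2n/(r+1))}}\right).$$
*For $r=0$, any barycentric spanner may be used.*

## 4 Lower Bounds

Throughout this section, $n$ exceeds a sufficiently large absolute constant, and $T,N,r$ are integers with
$$T\ge n^{100},\qquad T^2\le N\le2^n,\qquad 0\le r\le n/100. \tag{4}$$
The letter $c$ denotes positive absolute constants, which may differ from line to line.

**Example 4.1.** Set
$$k=\lfloor\tfrac12\log_2N\rfloor,\qquad g=2r+8,\qquad d=\lfloor n/(4g)\rfloor,\qquad m=gd,\qquad \varepsilon=T^{-1/3}.$$
Divide $\{1,\dots,m\}$ into $g$ groups of size $d$, and give each group its own copy of $\mathbb R^{d-1}$. To the indices $i$ of a group assign vectors $v_i$, namely the standard basis of that copy and the negative of its sum.

The set $D$ is the union of the following *blocks*, placed in complementary coordinate subspaces.

- The *main block* has dimension $m-g+4$. For each $1\le i\le m$ it contains the *triple*
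$$x_{i,s}=(1,\;i,\;i^2,\;\varepsilon s^2,\;s\,v_i),\qquad s\in\{-1,0,1\}.$$
It also contains $z=x_{1,0}+\vec e_4$, where $\vec e_4$ is the fourth coordinate vector of the block.
- The *cube* is $\{1\}\times\{-1,1\}^k$.
- The *square* is $\{1\}\times\{-1,1\}^2$.
- Each remaining coordinate vector is a block by itself, called a *lone decision*.

There are at least two lone decisions, and at most $3n$ decisions lie outside the cube. Thus $\sqrt N/2\le2^k\le|D|\le N$. Each block spans its subspace.

**Theorem 4.2.** *Assume (4), and let $D$ be the set of Example 4.1. Let $\mu$ be any exploration distribution on at most $n+r$ points with $\kappa(\mu)\le n^3$. Then, for all $0<\gamma\le1$ and $\eta>0$,*
$$\mathcal R\ge c\,n\sqrt{\frac{T\ln N}{(r+1)\ln T}} .$$

Taking $r=0$ and $N=2^n$ gives $\Omega(n^{3/2}\sqrt{T/\ln T})$ for every barycentric spanner. The theorem always matches Corollary 3.3 to within $O(\sqrt{\ln T})$. It matches to within a constant if $r\le\sqrt n$ and $T$ is at most a fixed power of $n$.

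We use two properties of the blocks repeatedly. First, each block has a coordinate equal to $1$ on that block and $0$ elsewhere. So any function that is constant on each block is linear, and we write $\mathbf 1$ for the vector giving every decision loss $1$. Second, $C_t$ is block diagonal, so $\widehat L_t\cdot x=0$ unless $x$ and $x_t$ lie in the same block.

Fix $\mu$ as in the theorem, and put
$$R_0=n^{3/2}\sqrt T,\qquad \nu=1024(r+1)/n^2 .$$
Since $\ln N\le n$, a lower bound of $cR_0$ is always enough. The size of the support enters only through the next lemma.

**Lemma 4.3.** *There are an index $j$ and a vector $\phi$, supported on the coordinates of the $v_i$, such that*
$$\phi\cdot v_j=1,\qquad \max_{x\in D}|\phi\cdot x|\le1,\qquad \mathbb E_\mu(\phi\cdot x)^2\le\nu .$$

*Proof.* The support of $\mu$ spans every block, so it has at most $m-g+4+r$ points in the main block. It therefore misses at least $g-4-r=g/2$ triples entirely. No two of these lie in the same group, since the remaining $d-2$ vectors $v_i$ could not span $\mathbb R^{d-1}$. Hence some missed triple $j$ lies in a group of $\mu$-mass at most $2/g$.

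Define $\phi$ on the coordinates of this group by $\phi\cdot v_j=1$ and $\phi\cdot v_i=-1/(d-1)$ for the other members $i$. This is consistent because the values sum to zero. As $d-1\ge n/(8g)$,
$$\mathbb E_\mu(\phi\cdot x)^2\le\frac2{g(d-1)^2}\le\frac{128g}{n^2}\le\nu.\qquad\square$$

### 4.1 With Extreme Parameters

We first dispose of values of $\gamma$ and $\eta$ that are far from $1/\sqrt T$.

**Lemma 4.4.** *Let $\gamma\le1/2$, let $H>0$, and let $U$ be a union of blocks. Suppose that from round $s$ onward the loss is $0$ on $U$ and $1$ elsewhere. Given any history with $p_s(U)\le\frac12e^{-\eta H}$, the learner's expected loss from round $s$ onward is at least $\frac18\min\{H/3,\;T-s+1\}$.*

*Proof.* In these rounds $\widehat L_t$ vanishes on $U$. Jensen's inequality then gives
$$p_{t+1}(U)\le p_t(U)\,e^{\eta\widehat L_t\cdot\bar x_t}.$$
By (1) and (2), $\mathbb E_t|\widehat L_t\cdot\bar x_t|\le\sqrt2$. For $0\le i\le H/3$, Markov's inequality shows that $p_{s+i}(U)>1/2$ has probability at most $\sqrt2\,i/H\le1/2$. So round $s+i$ has expected loss at least $(1-\gamma)/4\ge1/8$. $\square$

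Choose a lone decision $a$ with $\mu(a)\le1/2$. In every round, give $a$ loss $0$ and all other decisions loss $1$. Counting the exploration rounds, and applying Lemma 4.4 with $U=\{a\}$ and $\eta H=\ln(|D|/2)\ge\frac13\ln N$, we obtain
$$\mathcal R\ge\frac{\gamma T}2,\qquad\text{and}\qquad \mathcal R\ge\frac18\min\left\{\frac{\ln N}{9\eta},\,T\right\}\quad\text{if }\gamma\le\frac12. \tag{5}$$

**Lemma 4.5.** *If $\eta\ge\ln N/R_0$ and $\gamma\le1/(400R_0)$, then $\mathcal R\ge cR_0$.*

*Proof.* Let $K=400R_0$ and $\tau=\lfloor T/4\rfloor$. In the first $\tau$ rounds, give the cube the constant loss
$$\lambda=\frac{\ln(2^k/K)}{\eta\tau}\in[0,1],$$
and give all other decisions loss $0$. Decisions outside the cube keep weight $1$.

We claim that the cube's weights stay close to their noiseless values. Stop the martingale $M_t$ when $n\|\eta M_t\|_2^2$ first exceeds $1$. Before that time, each weight in the cube is within a factor $e$ of $e^{-\eta\lambda t}\ge K2^{-k}$. Each point of the cube then has $p_{t+1}(x)\ge2^{-k}/9$, so the cube's block of $C_{t+1}$ dominates $I/18$. This gives $\mathbb E_{t+1}\|\widehat L_{t+1}\|_2^2\le18n\lambda^2$. The probability of stopping by time $\tau$ is therefore at most
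$$18n^2\eta^2\lambda^2\tau\le18n^4/\tau\le1/2 .$$
Suppose we have not stopped. The total weight then lies in $[K/3,3K]$, so each corner $x$ of the square has sampling probability $q_x\in[1/(6K),4/K]$.

From now on, give the square loss $1$ and everything else loss $0$. No weight changes until a corner $y$ is played. With probability at least $1/2$, this happens within $3K$ rounds.

To compute the resulting estimates, let $\sigma_x$ be the product of the two signs of a corner $x$. The only linear relation among the corners is $\sum_x\sigma_xx=0$. The function $f(x)=x^\dagger C_t^{-1}y$ is the unique linear function on the square with $\sum_xq_xf(x)x=y$. Hence
$$f(x)=\frac{[x=y]}{q_y}-\frac{\sigma_x\sigma_y}{q_xq_y\sum_{x'}1/q_{x'}},$$
because the right side satisfies both that equation and $\sum_x\sigma_xf(x)=0$.

The corner opposite $y$ thus has estimated loss at most $-(K/4)^2/(24K)=-K/384$. Also $\eta K\ge800\ln T$. So in the next round, the complement $U$ of the square satisfies
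$$p_{t+1}(U)\le3Ke^{-\eta K/384}\le\tfrac12e^{-\eta K/768}.$$
At least $T/2$ rounds remain, and Lemma 4.4 gives expected loss at least $cK$. A lone decision has total loss $0$. $\square$

By (5) and Lemma 4.5, it remains to treat
$$\frac1{400R_0}\le\gamma\le\frac{R_0}T,\qquad \eta\ge\frac{\ln N}{R_0}. \tag{6}$$
In this range, exploration controls the noise. Define
$$\Lambda=n^4/\gamma,\qquad \|w\|_*^2=\kappa(\mu)\,w^\dagger C_\mu w .$$
Under (4) and (6), we have $R_0\le\Lambda\le400T^{0.555}$. By Cauchy–Schwarz, $|w\cdot x|\le\|w\|_*$ for all $x\in D$. Since $C_t\succeq\gamma C_\mu$,
$$\mathbb E_t\|\widehat L_t-L_t\|_*^2\le\kappa(\mu)\operatorname{tr}(C_\mu C_t^{-1})\max_{x\in D}(L_t\cdot x)^2\le\Lambda\max_{x\in D}(L_t\cdot x)^2. \tag{7}$$

The next lemma lets the adversary turn mixability gaps into regret.

**Lemma 4.6.** *Assume (6). For any $\tau\le T/4$ and any admissible $L_1,\dots,L_\tau$, possibly random but independent of the learner,*
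$$\mathcal R\ge\mathbb E\sum_{t\le\tau}G_t-3\Lambda .$$

*Proof.* It suffices to treat a fixed sequence. In the remaining rounds, give a lone decision $a$ loss $0$ and all other decisions loss $1$. Then $S_T\cdot(x-a)\ge T/2$ for all $x\ne a$. Consequently
$$\min_x\widehat S_T\cdot x\ge\widehat S_T\cdot a-\left(2\|M_T\|_*-T/2\right)^+\ge\widehat S_T\cdot a-\frac{2\|M_T\|_*^2}T .$$
By (7), the right side has expectation at least $S_T\cdot a-2\Lambda$. The learner's expected loss is at least $\mathbb E\sum_t\widehat L_t\cdot\bar x_t-\gamma T$, and $\gamma T\le\Lambda$. Now apply the first inequality of (3) and discard the gaps after round $\tau$. $\square$

**Lemma 4.7.** *Assume (6). If $\eta\ge4800\Lambda(\ln T)/T$, then $\mathcal R\ge R_0$.*

*Proof.* Use $L_t=\mathbf 1$ for $\tau=\lfloor T/4\rfloor$ rounds. Let $a,a'$ be distinct lone decisions and put $Z_t=\widehat S_t\cdot(a-a')$. This is a martingale. It rises by $1/\widehat p_t(a)$ when $a$ is played and falls by $1/\widehat p_t(a')$ when $a'$ is played.

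Comparing only $a$ and $a'$ shows that $\mathbb E\min_x\widehat S_\tau\cdot x\le\tau-\frac12\mathbb E|Z_\tau|$. Since $\ln|D|/\eta\le\Lambda$, the second inequality of (3) and Lemma 4.6 give
$$\mathcal R\ge\tfrac12\mathbb E|Z_\tau|-4\Lambda .$$
It is enough to show that $\mathbb E|Z_\tau|\ge10\Lambda$. Suppose not. As $|Z_t|$ is a submartingale, for each $t\le\tau$ we have $|Z_t|\le20\Lambda$ with probability at least $1/2$.

Let $F_h(y)=\sqrt{y^2+h^2}$. This function is convex, and $F_h''\ge1/(12h)$ on $[-2h,2h]$. So for $|y|\le h$ and all $s$,
$$F_h(y+s)-F_h(y)-F_h'(y)s\ge\tfrac1{24}\min\{s^2/h,\;|s|\}.$$
Thus, when $|Z_t|\le h$, a jump of size $1/q$ occurring with probability $q$ makes the conditional expected increase of $F_h(Z_t)$ at least $\frac1{24}\min\{1/(qh),1\}$. In every state, that expected increase is nonnegative.

Take $h_1=T/(4800\Lambda)\ge40n^4$ and $h_2=20\Lambda$, and let $F=F_{h_1}+F_{h_2}$.

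- If $|Z_t|\le h_1$, then $F_{h_1}$ increases by at least $1/(24h_1)$ in expectation.
- If $h_1<|Z_t|\le h_2$, then one of $a,a'$ has sampling probability $q\le\gamma+e^{-\eta h_1}\le\gamma+1/T\le2\gamma$. Hence $qh_2\le40n^4\le h_1$, and $F_{h_2}$ increases by at least $1/(24h_1)$ in expectation.

Summing over the rounds,
$$2\,\mathbb E|Z_\tau|\ge\mathbb EF(Z_\tau)-F(0)\ge\frac\tau{48h_1}\ge20\Lambda ,$$
a contradiction. $\square$

### 4.2 With Too Little Exploration

We now use the triple found in Lemma 4.3. We first show that a slowly drifting process is unlikely to jump over a fixed interval.

**Lemma 4.8.** *Let $0<\delta\le1/10$ and $X_0=-y\le-1$. Suppose that in each of the first $4y/\delta$ steps, the increment of $X_t$ has conditional mean $\delta$ and conditional variance at most $\delta/1000$. Then, with probability at least $0.9$, we have $|X_t|\le2$ at $1/\delta$ or more times $t\le4y/\delta$.*

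*Proof.* Consider $s$ steps beginning at a stopping time, with $s$ known at that time. By Kolmogorov's maximal inequality, the process deviates from its drift by more than $u$ with conditional probability at most $s\delta/(1000u^2)$.

We proceed in stages. From position $-y'\le-1$, wait $\lfloor y'/(2\delta)\rfloor$ steps. The drift over this stage lies in $[0.4y',0.5y']$. Call the stage a failure if the deviation exceeds $y'/5$, which has probability at most $1/(80y')$. Otherwise the new position lies in $[-0.8y',-0.3y']$.

Continue until a failure occurs or the position lies in $(-1,0)$. On every sample path, the starting distances $y'$ are at least $1$, and each is at most $0.8$ times the previous one. Hence $\sum1/y'\le5$, and the probability of a failure is at most $1/16$. The stages take at most $2.5y/\delta$ steps in all.

From a position in $(-1,0)$, the process stays in $[-2,2]$ for another $\lfloor1/\delta\rfloor$ steps, except with probability at most $1/1000$. $\square$

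**Proposition 4.9.** *Assume (6), and suppose that*
$$\eta\le\frac{4800\Lambda\ln T}T\qquad\text{and}\qquad\gamma\nu\le\rho:=\frac\eta{400\ln T}.$$
*Then*
$$\mathcal R\ge\frac{c\sqrt T}{\Lambda^{3/2}\eta^2}\ge R_0 .$$

*Proof.* Take $j$ and $\phi$ from Lemma 4.3, and write $x_-,x_0,x_+$ for the points of triple $j$. Thus
$$x_\pm=x_0\pm v_j+\varepsilon\vec e_4,\qquad \vec e_4=z-x_{1,0}. \tag{8}$$
Set
$$\delta=10^{-4}/\Lambda,\qquad A=\sqrt{\delta T},\qquad b=\lceil A/\delta\rceil,\qquad \tau=\lfloor T/8\rfloor .$$
The hypotheses imply
$$T^{-0.52}\le\rho\le T^{-0.44},\qquad T^{0.22}\le A\le T^{1/4},\qquad \delta\le\gamma\nu\le\eta/4 .$$

*The loss sequence.* Using the first three coordinates of the main block, choose a vector $\psi$ with $\psi\cdot x_{i,s}=(i-j)^2$. Extend it to take the value $1$ on the other blocks. Define
$$\Gamma=\varepsilon^{-1}\bigl(\psi+\ln(1/\rho)\,\vec e_4\bigr).$$
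Then $\Gamma\cdot x_0=0$ and $\Gamma\cdot x_\pm=\ln(1/\rho)$. Every other decision satisfies
$$T^{1/3}\le\Gamma\cdot x\le T^{0.36}\le\delta\tau .$$
We use the losses
$$L_t=\begin{cases}\dfrac{\Gamma}{\eta\tau},&1\le t\le\tau,\\[2mm] \dfrac\delta\eta(\mathbf 1+\sigma_t\phi)+\dfrac{\xi_t}2\,\mathbf 1,&\tau<t\le2\tau .\end{cases}$$
Here the $\xi_t$ are independent Bernoulli variables with mean $(\delta/\eta)^2$. The signs $\sigma_t$ are fixed in advance. The first $2b$ equal $-1$. After that come alternating runs of length $20b$, starting with $+1$. These losses are admissible.

Call each complete run of $+1$ signs a *sweep*. Since $b\le2T/A$, there are at least $cA$ sweeps.

*The noise.* Apply (7), averaging over $\xi_t$ as well. Given the history before round $t$, the increment of $\eta M_t$ has mean zero, and its expected squared $\|\cdot\|_*$-norm is at most $9\Lambda\delta^2\le\delta/1000$. Doob's maximal inequality gives
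$$\Pr\Bigl[\max_{t\le2\tau}\|\eta M_t\|_*>A\Bigr]\le\frac1{4000}. \tag{9}$$

*Visits to the vulnerable state.* For $t\ge\tau$, let
$$X_t=\eta\widehat S_t\cdot v_j=\delta\sum_{\tau<s\le t}\sigma_s+\eta M_t\cdot v_j .$$
Call a time $t\in[\tau,2\tau)$ *critical* if $|X_t|\le2$ and $\|\eta M_t\|_*\le A$.

Since $v_j=(x_+-x_-)/2$, we have $|w\cdot v_j|\le\|w\|_*$ for every $w$. At the start of a sweep, the deterministic part of $X_t$ is $-2b\delta$. If $\|\eta M_t\|_*\le A$ at that time, then $X_t\in[-4A,-A]$, and Lemma 4.8 applies within the first $16b$ rounds of the sweep. Together with (9), this shows that each sweep contains at least $1/\delta$ critical times with probability at least $1/2$. Hence
$$\mathbb E[\text{number of critical times}]\ge cA/\delta. \tag{10}$$

*The weights after a critical time.* Suppose that $t-1$ is critical. We have $\eta S_{t-1}\cdot\varepsilon\vec e_4=\ln(1/\rho)$. By (8), $|\eta M_{t-1}\cdot\varepsilon\vec e_4|\le2\varepsilon A\le1$. Therefore
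$$e^{-3}\rho\le\frac{p_t(x_\pm)}{p_t(x_0)}\le e^3\rho .$$
Any decision $x$ outside the triple satisfies
$$\eta\widehat S_{t-1}\cdot(x-x_0)\ge T^{1/3}-18b\delta-2A\ge T^{1/3}-21A .$$
Since $\ln N\le T^{0.01}$, these decisions have total $p_t$-mass at most $\rho$. It follows that
$$\widehat p_t(x_0)\ge\frac14,\qquad \widehat p_t(x_+)\ge\frac\rho{82},\qquad p_t(x_-)\ge\frac\rho{41}\ge\frac1T .$$
By Lemma 4.3,
$$\phi^\dagger C_t\phi\le2e^3\rho+\rho+\gamma\nu\le43\rho .$$
As $\phi\cdot x_+=1$, Cauchy–Schwarz gives $u:=\|x_+\|_t^2\ge1/(43\rho)$.

*The gap after a critical time.* By (8), $\bar x_t-x_-=x_+-y$, where $y=2x_0+2\varepsilon\vec e_4-\bar x_t$. By (2) and (8),
$$\|y\|_t\le4+4\varepsilon\sqrt\Lambda+\sqrt2\le6 .$$
Suppose that $\xi_t=1$ and the learner plays $x_+$. Then $\ell_t\ge1/2$, and
$$\widehat L_t\cdot(\bar x_t-x_-)\ge\ell_t\,(u-6\sqrt u)\ge u/4 .$$
Keeping only the term for $x_-$ in the sum defining $G_t$, we obtain
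$$G_t\ge\frac u4-\frac{\ln T}\eta\ge\frac1{172\rho}-\frac1{400\rho}\ge\frac1{400\rho}.$$
This event has conditional probability at least $(\delta/\eta)^2\rho/82$. So the round after a critical time has conditional expected gap at least $c(\delta/\eta)^2$.

Combining this with (10),
$$\mathbb E\sum_{t\le2\tau}G_t\ge\frac{cA\delta}{\eta^2}\ge\frac{c\sqrt T}{\Lambda^{3/2}\eta^2}.$$
By the upper bounds on $\eta$ and $\Lambda$, the ratio of the last expression to $\Lambda$ is at least
$$\frac{cT^{5/2}}{\Lambda^{9/2}\ln^2T}\ge\frac{cT^{0.0025}}{\ln^2T},$$
which tends to infinity. The term $3\Lambda$ in Lemma 4.6 is therefore negligible. Since $\Lambda\ge R_0$, both claimed inequalities follow. $\square$

### 4.3 Proof of Theorem 4.2

*Proof.* By (5), Lemma 4.5 and Lemma 4.7, we have $\mathcal R\ge cR_0$ unless (6) holds and $\eta\le4800\Lambda(\ln T)/T$. In that range, Proposition 4.9 gives $\mathcal R\ge R_0$ unless
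$$\frac\gamma\eta>\frac1{400\,\nu\ln T}.$$
In this last case, multiply the two inequalities of (5). Since $\ln N/\eta\le R_0\le T$, we get
$$\mathcal R^2\ge c\,\frac\gamma\eta\,T\ln N\ge\frac{c\,n^2\,T\ln N}{(r+1)\ln T}.\qquad\square$$

Finally, we record what happens when a spanner is used with the parameters suited to an optimal design.

**Corollary 4.10.** *Let $n$ be large and $n^{100}\le T\le e^{cn}$, for a sufficiently small absolute constant $c$. Take the set of Example 4.1 with $r=0$ and $N=2^n$, and let $\eta=1/\sqrt T$ and $\gamma=n/\sqrt T$. With an optimal design, $\mathcal R=O(n\sqrt T)$. With any barycentric spanner, $\mathcal R=\Omega(T^{3/4}/n^{9/2})$.*

*Proof.* The first claim follows from the proof of Theorem 3.1, with $\kappa=n$ and $J=1$. For the second, (6) holds and $\Lambda=n^3\sqrt T$, so $\eta\le4800\Lambda(\ln T)/T$. The condition $\gamma\nu\le\rho$ reduces to $\ln T\le n/409600$. Proposition 4.9 now applies. $\square$
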